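# Nyström approximation and squared-kernel discrepancy: sparse minimisers are order-optimal for Matérn-type kernels on closed manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared-kernel discrepancy (SKD) is known to dominate two of the four Hilbert–Schmidt criteria of projection-based Nyström approximation. This does not imply that its $n$-point minimisers give near-best approximations. We prove that they do for elliptic pseudodifferential kernels, such as Matérn kernels, on a closed connected $d$-dimensional manifold, provided the initial measure is comparable with the volume on balls of radius larger than a small multiple of $n^{-1/d}$. In this setting, consider any positive $n$-point measure whose SKD cannot be lowered by exchanging one point and changing the weights. It minimises all four criteria up to a constant factor. Its Nyström error is within a constant factor of the best rank-$n$ error in every unitarily invariant norm, and its quadrature operator reproduces every eigenvalue to within $O(\lambda_{n+1})$. Its points are quasi-uniform and its weights are of order $1/n$. The proof bounds the errors by the steepest directional derivative of the SKD instead of its value. A first-order exchange method attains the same guarantees in $O(n)$ steps.

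## 1. Introduction.

A finitely-supported measure approximates an integral operator with positive-semidefinite (PSD) kernel in two ways. It can serve as a quadrature rule, and its support can serve as a set of landmarks for a low-rank approximation of the kernel. The SKD measures the error of the first scheme and has been proposed as a surrogate for the errors of the second. We ask how accurate its sparse minimisers are in both schemes.

### 1.1. Context and motivations.

Building on [6], Gauthier [5] attaches four Hilbert–Schmidt (HS) criteria $C^{[1]},\dots,C^{[4]}$ to the projection-based scheme. The first two are the trace error and the squared Frobenius error. He compares them with the SKD $D$ and its scale-invariant version $R$, the radial SKD, and obtains
$$C^{[2]}(\nu)\le C^{[3]}(\nu)\le R(\nu)\le D(\nu);\tag{1.1}$$
see [5, Theorem 3.1, Lemmas 3.10 and 3.12]. He also proves that $R$ is quasiconvex, and pseudoconvex wherever it is below its maximum [5, Theorem 4.3], so that first-order methods can minimise it over convex sets. Hutchings and Gauthier [10] derive column-sampling strategies from these facts.

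Two difficulties remain. The $n$-point measures do not form a convex set, and a minimiser of an upper bound need not be good for the quantity being bounded. For Sobolev smoothness $s>d/2$ in dimension $d$, the smallest $n$-point SKD is of order $n^{-2s/d}$, while the best squared Frobenius error is of order $n^{1-4s/d}$. Hence (1.1) cannot certify an order-optimal sample.

The SKD is a squared worst-case quadrature error, so the quadrature literature applies to it. Positive rules with errors of optimal order exist [3, 14]. Karvonen and Santin [11] obtain this order for greedy rules with signed weights, together with the optimal decay of the averaged power function.

Spectral and Frobenius errors, however, are sensitive to the largest hole in the sample. The estimates of [2, 1] bound the covering radius by a multiple of $D^{1/(2s+d)}$. For a minimiser this gives $n^{-2s/(d(2s+d))}$, a power of $n$ short of the optimal $n^{-1/d}$. Point sets with order-optimal quadrature error can indeed have large holes [12]. Minimisers are known to be quasi-uniform for optimal quantisation [7] and for hypersingular Riesz energies [8]. We know of no such result for bounded kernels of arbitrary finite smoothness when $d\ge2$.

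### 1.2. Contribution and organisation of the paper.

We work with Matérn-type kernels on closed manifolds and with initial measures comparable with the volume above a resolution $\ell_0$; see (H.1) and (H.2) in Section 2. Empirical measures, and thus kernel matrices, are included.

Our main result, Theorem 4.1, concerns $n$-point measures that are minimal for the SKD under one-point exchanges, with $n$ at most a small multiple of $\ell_0^{-d}$. Global minimisers are a particular case. The theorem replaces the bounds of [5] by the exact orders.

| Quantity | Best order obtainable from the HS bounds of [5] | Theorem 4.1 (optimal) |
|---|---|---|
| Trace error | not covered | $n^{1-2s/d}$ |
| Squared Frobenius error | $n^{-2s/d}$ | $n^{1-4s/d}$ |
| Spectral-norm error | $n^{-s/d}$ | $n^{-2s/d}$ |
| Largest eigenvalue error of the quadrature operator | $n^{-s/d}$ | $n^{-2s/d}$ |

Quasi-uniform landmarks are well known to attain the first three optimal orders. What is new is that minimising the SKD forces quasi-uniformity, which also removes the loss in the covering estimate above. Unlike (1.1), the theorem needs assumptions on the kernel and the measure; Remark 4.2 shows that it fails without any.

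Section 3 bounds the errors by a directional derivative of the SKD. Section 4 treats sparse minimisers, Section 5 describes an exchange method, and Section 6 discusses the limits of the results. All proofs are in Appendix A.

## 2. Framework and notations.

### 2.1. Approximation criteria.

Let $\mathcal H$ be the real or complex reproducing kernel Hilbert space (RKHS) of a continuous PSD kernel $K$ on a compact space $\mathcal X$. Let $\mu$ be a probability measure and $\iota:\mathcal H\to L^2(\mu)$ the embedding. The operator $T_\mu=\iota^*\iota$ satisfies $(T_\mu u\,|\,u)_{\mathcal H}=\int|u|^2\,d\mu$, and $T_\nu$ is defined likewise for a finite positive measure $\nu$. We write $\lambda_j(\cdot)$ for eigenvalues in decreasing order, completed by zeros, and set $\lambda_j=\lambda_j(T_\mu)$.

For $\nu$ with finite support $S_\nu$, let $P_\nu$ be the orthogonal projection onto $\operatorname{span}\{K(\cdot,x):x\in S_\nu\}$. The Nyström error operator is $E_\nu=\iota(I-P_\nu)\iota^*$. The criteria of [5] are
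$$C^{[1]}(\nu)=\operatorname{tr}E_\nu,\qquad C^{[2]}(\nu)=\|E_\nu\|_{\rm HS}^2,$$
$$C^{[3]}(\nu)=\|T_\mu-P_\nu T_\mu P_\nu\|_{\rm HS}^2,\qquad C^{[4]}(\nu)=\|\iota(T_\mu-P_\nu T_\mu P_\nu)\|_{\rm HS}^2 .$$

Let $\mathcal G$ be the real RKHS of $G=|K|^2$. Put $G_x=G(\cdot,x)$, $g_\nu=\int G_x\,d\nu(x)$ and $r_\nu=g_\mu-g_\nu$, so that
$$(r_\nu\,|\,u)_{\mathcal G}=\int u\,d(\mu-\nu),\qquad u\in\mathcal G.\tag{2.1}$$
By [5, Theorem 3.1], the SKD is $D(\nu)=\|T_\mu-T_\nu\|_{\rm HS}^2=\|r_\nu\|_{\mathcal G}^2$. The radial SKD is $R(\nu)=\min_{c\ge0}D(c\nu)$.

### 2.2. Balanced measures and their slope.

Fix a closed set $\mathcal Y\subseteq\mathcal X$ of candidate points containing the support of $\mu$. Let $\mathcal M_n$ be the set of positive measures supported by at most $n$ points of $\mathcal Y$.

We call $\nu\in\mathcal M_n$ *balanced* if $r_\nu=0$ on $S_\nu$. By the first-order conditions, a minimiser of $D$ over the positive measures carried by a given finite subset of $\mathcal Y$ is balanced. The *slope* of $\nu$ is
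$$M(\nu)=\max_{x\in\mathcal Y}r_\nu(x).$$
If $\nu\neq0$ is balanced, then $-2M(\nu)$ is the steepest derivative of $R$ at $\nu$ in the directions $\delta_x-\nu$, $x\in\mathcal Y$; see [5, (4.2)].

For balanced $\nu$, the function $r_\nu$ is orthogonal to $G_x$ for all $x\in S_\nu$. Hence, for every $\eta$ carried by $S_\nu$,
$$D(\eta)=D(\nu)+\|g_\eta-g_\nu\|_{\mathcal G}^2,\qquad\text{and}\qquad R(\nu)=D(\nu)=\int r_\nu\,d\mu\le M(\nu).\tag{2.2}$$

### 2.3. Assumptions.

From now on, $\mathcal X$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $\rho$ and open balls $B(z,\ell)$. The Sobolev space $H^t$ has norm $\|u\|_t=\|(1-\Delta)^{t/2}u\|_{L^2(\mathrm{vol})}$. We denote by $\Psi^t$ the pseudodifferential operators with local symbols in $S^t_{1,0}$. We fix $s>d/2$ and assume the following.

**(H.1)** $K$ is the kernel of an operator $\mathsf K\in\Psi^{-2s}$, and $\mathcal H=H^s$ with equivalent norms.

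**(H.2)** There are $a\ge1$ and $\ell_0\in[0,1)$ such that $a^{-1}\ell^d\le\mu(B(z,\ell))\le a\ell^d$ for all $z\in\mathcal X$ and $\ell_0<\ell\le1$.

All constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\mathcal X$, $s$, $K$ and $a$. The covering radius of a finite set is $\operatorname{cov}(S)=\max_x\rho(x,S)$, with $\operatorname{cov}(\emptyset)=\operatorname{diam}\mathcal X$.

*Remark 2.1.* The kernel of $(b-\Delta)^{-s}$, $b>0$, satisfies (H.1) by Seeley's theorem on complex powers [16, Chapter II].

So does the restriction of a Euclidean Matérn kernel with smoothness parameter $s-d/2$ to a closed $d$-dimensional submanifold. Its RKHS is $H^s$ by the trace theorem [4]. Its local symbol is obtained by flattening the submanifold and integrating out the normal frequencies. For example, $e^{-|x-y|}$ on a sphere has $s=(d+1)/2$.

Densities bounded above and below satisfy (H.2) with $\ell_0=0$. The empirical measure of $N$ quasi-uniform points satisfies it with $\ell_0\asymp N^{-1/d}$. For $N$ independent draws from such a density, Chernoff bounds on a net give $\ell_0\asymp(\log N/N)^{1/d}$ with high probability. ⊲

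## 3. Approximation errors and directional derivatives.

By (1.1) and (2.2), a balanced measure satisfies $C^{[2]}\le M$. For $M\ge\ell_0^{2s}$, the next theorem raises the exponent of $M$ from $1$ to $2-d/(2s)$. It also covers the other criteria.

**THEOREM 3.1.** *Assume (H.1) and (H.2). Let $\nu$ be balanced, and set $h=\max\{M(\nu)^{1/(2s)},\ell_0\}$. Then:*

*(i) $\|r_\nu\|_\infty\lesssim h^{2s}$, $\ \operatorname{cov}(S_\nu)\lesssim h$, and $\nu(B(z,h))\lesssim h^d$ for all $z$;*

*(ii) $\|E_\nu\|_{\rm op}\lesssim h^{2s}$, $\ C^{[1]}(\nu)\lesssim h^{2s-d}$, $\ C^{[2]}(\nu)\lesssim h^{4s-d}$, and $C^{[3]}(\nu)+C^{[4]}(\nu)\lesssim h^{2s}$;*

*(iii) $\sup_j|\lambda_j-\lambda_j(T_\nu)|\lesssim h^{2s}$.*

The main step is the first inequality in (i). The slope controls only the positive part of $r_\nu$, and no maximum principle is available at general smoothness. We control the negative part by a local energy estimate, in the manner of Caccioppoli's inequality in elliptic regularity.

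The following lower bounds come from the classical bump-function argument.

**LEMMA 3.2.** *Assume (H.1) and (H.2). There is $c_*>0$ such that, whenever $n\ge1$ and $n\ell_0^d\le c_*$, we have $\lambda_{2n}\gtrsim n^{-2s/d}$, and every positive measure $\eta$ supported by at most $n$ points of $\mathcal X$ satisfies*
$$R(\eta)\ge C^{[3]}(\eta)\gtrsim C^{[4]}(\eta)\gtrsim n^{-2s/d}\qquad\text{and}\qquad R(\eta)\ge\ell_0^{2s}.$$

## 4. Sparse minimisers of the SKD.

A *neighbour* of $\nu\in\mathcal M_n$ is a measure in $\mathcal M_n$ with at most one atom outside $S_\nu$. For $\vartheta\in[0,1]$, we call a balanced $\nu\in\mathcal M_n$ *$\vartheta$-stable* if
$$R(\eta)\ge(1-\vartheta/n)\,R(\nu)\quad\text{for every neighbour }\eta\text{ of }\nu.$$
A measure that minimises $D$ among its neighbours is $0$-stable. After optimal rescaling, so is one that minimises $R$ among its neighbours. This includes the global minimisers over $\mathcal M_n$.

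**THEOREM 4.1.** *Assume (H.1) and (H.2), and let $n\ge1$ satisfy $n\ell_0^d\le c_*$. Let $\nu\in\mathcal M_n$ be $\vartheta$-stable, with $\vartheta\in[0,1]$. Then $M(\nu)\asymp n^{-2s/d}$ and $\operatorname{cov}(S_\nu)\asymp n^{-1/d}$, and the following hold.*

*(i) Each of $R,C^{[1]},\dots,C^{[4]}$ is at $\nu$ within a constant factor of its infimum over all positive measures supported by at most $n$ points of $\mathcal X$. Moreover,*
$$C^{[1]}(\nu)\asymp n^{1-2s/d},\qquad C^{[2]}(\nu)\asymp n^{1-4s/d},\qquad C^{[3]}(\nu)\asymp C^{[4]}(\nu)\asymp R(\nu)\asymp n^{-2s/d}.$$

*(ii) For every unitarily invariant norm, with a constant independent of the norm,*
$$\|E_\nu\|_{\rm ui}\lesssim\inf_{\operatorname{rank}A\le n}\|\iota\iota^*-A\|_{\rm ui}.$$

*(iii) $\sup_j|\lambda_j-\lambda_j(T_\nu)|\lesssim\lambda_{n+1}\asymp n^{-2s/d}$.*

*(iv) There is a constant $\vartheta_0>0$ such that, if $\vartheta\le\vartheta_0$, then $\nu$ has exactly $n$ atoms, each has weight $\asymp1/n$, and their pairwise distances are $\gtrsim n^{-1/d}$.*

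No PSD operator of rank at most $n$ does better than (iii) by more than a constant factor, since its $(n+1)$-th eigenvalue is zero.

*Remark 4.2.* No such theorem holds for arbitrary PSD matrices. Take the Gram matrix of three pairwise non-parallel unit vectors in a plane and a fourth vector of length $\epsilon$ orthogonal to that plane, with $\mu$ uniform. For small $\epsilon>0$, the three-point SKD minimiser selects the three planar vectors, and all four criteria are positive. They all vanish for two planar vectors together with the fourth. ⊲

As in quantisation theory [7], the proof compares the gain from inserting a point with the cost of deleting one.

**LEMMA 4.3.** *Assume (H.1) and (H.2). Let $\eta$ be balanced, with $M(\eta)>0$ and $M(\eta)\ge\ell_0^{2s}$. Let $x$ maximise $r_\eta$ on $\mathcal Y$, and let $\eta^+$ minimise $D$ over the positive measures carried by $S_\eta\cup\{x\}$. Then*
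$$D(\eta)-D(\eta^+)\gtrsim M(\eta)^{1+d/(2s)}.$$

**LEMMA 4.4.** *Assume (H.1). Let $\nu=\sum_{i=1}^nw_i\delta_{x_i}$ be balanced, with exactly $n\ge1$ atoms. Let $p_i$ be the distance in $\mathcal G$ from $G_{x_i}$ to $\operatorname{span}\{G_{x_j}:j\ne i\}$, and set $\kappa(\nu)=\min_iw_i^2p_i^2$. There is a balanced positive measure $\nu^-$, carried by a proper subset of $S_\nu$, such that*
$$D(\nu^-)-D(\nu)=\kappa(\nu)\lesssim n^{-1-2s/d}.$$

## 5. A first-order exchange method.

The proof of Theorem 4.1 tests a single neighbour. For balanced $\nu\in\mathcal M_n$, put $\Phi(\nu)=(\nu^-)^+$ if $\nu$ has $n$ atoms, and $\Phi(\nu)=\nu^+$ otherwise. The insertion is a fully corrective conditional-gradient step, see e.g. [10, 19]. The deletion uses the saliency rule of [9].

**THEOREM 5.1.** *Assume (H.1) and (H.2), and let $n\ge1$, $n\ell_0^d\le c_*$ and $\vartheta\in(0,1]$. Starting from any balanced measure in $\mathcal M_n$, for instance $0$, replace $\nu$ by $\Phi(\nu)$ as long as $R(\Phi(\nu))<(1-\vartheta/n)R(\nu)$. The procedure stops after $O(n/\vartheta)$ steps. Its output satisfies the conclusions of Theorem 4.1, including (iv) if $\vartheta\le\vartheta_0$.*

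*Remark 5.2.* Suppose that $\mu$ has $N$ atoms and that $\mathcal Y$ is its support. The potential $g_\mu$ is computed once, in $O(N^2)$ operations. Each step then needs $O(nN)$ operations to locate the slope, the inverse of an $n\times n$ matrix, and a non-negative least-squares solve with at most $n$ unknowns. ⊲

## 6. Concluding discussion.

Under (H.1) and (H.2), using the SKD as a surrogate costs only a constant factor in each projection-based criterion. On the non-convex set $\mathcal M_n$, minimality under one-point exchanges implies global optimality up to a constant. This is a sparse counterpart of [5, Theorem 4.3].

We do not treat domains with boundary, for which we lack an analogue of Lemma A.3. Nor do we treat infinitely smooth kernels or equal weights. We also do not claim that local minima with respect to small displacements of the points are order-optimal. When the weights are free, such minima are balanced, so Theorem 3.1 bounds their errors in terms of their slope.

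## Appendix A. Proofs and further remarks.

### A.1. Scaled Sobolev estimates.

Fix $\ell_*\in(0,1/10]$ such that $10\ell_*$ is below the injectivity radius and each ball of radius $10\ell_*$ lies in a fixed compact part of a chart of a fixed finite atlas. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$\chi_{z,\ell}=\chi(\rho(\cdot,z)/\ell),\qquad\|u\|_{s,\ell}=\|u\|_s+\ell^{-s}\|u\|_0 .$$

We use two standard estimates. First, let $\ell\le1$, and let $\psi_i$ be smooth functions with boundedly overlapping supports and $|\nabla^k\psi_i|\le C_k\ell^{-k}$ for all $k\ge0$. Then
$$\sum_i\|\psi_iu\|_{s,\ell}^2\lesssim\|u\|_{s,\ell}^2.\tag{A.1}$$
This follows from the Leibniz rule at integer orders, and in general by interpolating the equivalent norms $\|(\ell^{-2}-\Delta)^{s/2}u\|_0$.

Second, fix $0<\alpha<\min\{1,s-d/2\}$. The rescaled Sobolev embedding gives, for all $\ell>0$,
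$$\|u\|_\infty\lesssim\ell^{s-d/2}\|u\|_{s,\ell},\qquad|u(x)-u(y)|\lesssim\Big(\frac{\rho(x,y)}{\ell}\Big)^{\alpha}\ell^{s-d/2}\|u\|_{s,\ell}.\tag{A.2}$$

We also note that, for finite $S$ and any $x$,
$$\operatorname{cov}(S\setminus\{x\})\lesssim\operatorname{cov}(S).\tag{A.3}$$
This is trivial if $t=\operatorname{cov}(S)>\ell_*$. Otherwise, given $z$, take $z'$ at distance $3t$ from $z$. The closed balls of radius $t$ around $z$ and $z'$ are disjoint and both meet $S$, so $\rho(z,S\setminus\{x\})\le4t$.

The next lemma collects sampling inequalities of a known type, see [13]. We prove them in the form needed.

**LEMMA A.1.** *Let $h>0$ and $u\in H^s$.*

*(a) If $\xi$ is a positive measure with $\xi(B(z,h))\lesssim h^d$ for all $z$, then $\|u\|_{L^2(\xi)}\lesssim h^s\|u\|_{s,h}$.*

*(b) If $u=0$ on $S$ and $\operatorname{cov}(S)\lesssim h$, then $\|u\|_{s,h}\lesssim\|u\|_s$, and so $\|u\|_\infty\lesssim h^{s-d/2}\|u\|_s$.*

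*(c) Under (H.2), if $h\ge\ell_0$, then $h^s\|u\|_{s,h}\lesssim\|u\|_{L^2(\mu)}+h^s\|u\|_s$.*

*Proof.* All claims are immediate for $h\gtrsim1$, so let $h$ be small. For $\ell\le\ell_*$, take a maximal $\ell/2$-separated set $\{z_i\}$ and put $\chi_i=\chi_{z_i,\ell}$. With $\ell=h$,
$$\int|u|^2d\xi\lesssim h^d\sum_i\|\chi_iu\|_\infty^2,$$
and (a) follows from (A.2) and (A.1).

Now take $\ell=h/\epsilon$ with $\epsilon\le1/4$, and put $m(x)=\inf_{B(x,2h)}|u|$. For $x\in B(z_i,\ell/2)$, (A.2) gives
$$|u(x)|\le m(x)+C\epsilon^\alpha\ell^{s-d/2}\|\chi_iu\|_{s,\ell}.$$
Squaring, integrating and using (A.1), we get
$$\|u\|_0^2\le2\|m\|_0^2+C\epsilon^{2\alpha}\big(\ell^{2s}\|u\|_s^2+\|u\|_0^2\big).$$
For a small fixed $\epsilon$, this yields $\|u\|_0\lesssim\|m\|_0+h^s\|u\|_s$.

In (b) we may assume $\operatorname{cov}(S)\le h$, and then $m=0$. In (c) we have $m(x)^2\lesssim h^{-d}\int_{B(x,2h)}|u|^2d\mu$, so $\|m\|_0\lesssim\|u\|_{L^2(\mu)}$. ∎

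### A.2. Locality of the squared-kernel inner product.

**LEMMA A.2.** *Under (H.1), $\mathcal G$ is the real space $H^s$ with an equivalent norm, and $(u\,|\,v)_{\mathcal G}=\int(Lu)\,v\,d\mathrm{vol}$ for a real symmetric operator $L\in\Psi^{2s}$.*

*Proof.* Let $\mathsf G$ be the operator with kernel $G$. This kernel is smooth off the diagonal. For a real cut-off $\psi$ in a chart,
$$\psi(x)K(x,y)\psi(y)=\int e^{i(x-y)\cdot\xi}p(x,\xi)\,d\xi,\qquad p\in S^{-2s}_{1,0}.$$
The squared modulus has the same form, with symbol $b=p*\check p$. Here $\check p(x,\xi)=\overline{p(x,-\xi)}$ and the convolution is in $\xi$.

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A smooth function belongs to $S^{-2s}_{1,0}$ exactly when it is $O(\langle\xi\rangle^{-2s})$ and remains so under every product of the operators $\partial_{\xi_i}$, $\partial_{x_i}$ and $\partial_{\xi_i}\circ\xi_j$. On a convolution, the first can be applied to one factor, and the other two obey the Leibniz rule. Since $2s>d$, we have $\langle\cdot\rangle^{-2s}*\langle\cdot\rangle^{-2s}\lesssim\langle\cdot\rangle^{-2s}$. Hence $b\in S^{-2s}_{1,0}$ and $\mathsf G\in\Psi^{-2s}$.

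As $1\in\mathcal H$, the kernel $\overline K-c$ is PSD for some $c>0$. By Schur's product theorem, so is $G-cK$. Therefore, for smooth $\phi$,
$$\langle\mathsf G\phi,\phi\rangle_{L^2}\ge c\langle\mathsf K\phi,\phi\rangle_{L^2}\gtrsim\|\phi\|_{-s}^2,\tag{A.4}$$
because $\langle\mathsf K\phi,\phi\rangle^{1/2}$ is the norm of $u\mapsto\int u\bar\phi\,d\mathrm{vol}$ on $\mathcal H$. Thus $\mathsf G:H^{-s}\to H^s$ is an isomorphism.

Test (A.4) with $\phi=\varphi(x)e^{ix\cdot\xi}$, where $\varphi$ has small support inside $\{\psi=1\}$. Up to a smooth positive density, the left-hand side is $\int b(x,\xi)|\varphi|^2dx+O_\varphi(|\xi|^{-2s-1})$. Since $|\nabla_xb|\lesssim\langle\xi\rangle^{-2s}$, this gives $\operatorname{Re}b\gtrsim|\xi|^{-2s}$ on the support of $\varphi$ for large $|\xi|$. So $\mathsf G$ is elliptic. Its inverse $L$ differs from a parametrix by a smoothing operator, and thus belongs to $\Psi^{2s}$ [16, Sections 5 and 8].

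Finally, $(\mathsf G\phi\,|\,v)_{\mathcal G}=\int\phi v\,d\mathrm{vol}$ for real smooth $\phi$. The functions $\mathsf G\phi$ are dense in $\mathcal G$ and in the real space $H^s$, and the two norms are equivalent on them. ∎

**LEMMA A.3.** *Assume (H.1). Let $0<\ell\le\ell_*$, $\chi=\chi_{z,\ell}$ and $\tilde\chi=\chi_{z,3\ell}$. For $u\in\mathcal G$ and $\epsilon>0$,*
$$|(u\,|\,\chi)_{\mathcal G}|\lesssim\ell^{d-2s}\|u\|_\infty,\tag{A.5}$$
$$\big|(u\,|\,\chi^2u)_{\mathcal G}-\|\chi u\|_{\mathcal G}^2\big|\le\epsilon\|\tilde\chi u\|_{s,\ell}^2+C_\epsilon\,\ell^{d-2s}\|u\|_\infty^2.\tag{A.6}$$
*For every smooth complex-valued $u$,*
$$\|L(|u|^2)\|_{L^1}\lesssim\|u\|_0\|u\|_{2s}.\tag{A.7}$$

*Proof.* Off the diagonal, the kernel of $L\in\Psi^{2s}$ is $O(\rho(x,y)^{-d-2s})$ [17, Chapter VI, Section 4]. Hence, for bounded $f$ vanishing outside $B(z,2\ell)$,
$$\int_{\mathcal X\setminus B(z,3\ell)}|Lf|\,d\mathrm{vol}\lesssim\ell^{d-2s}\|f\|_\infty.\tag{A.8}$$
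Also $\int_{B(z,3\ell)}|L\chi|\lesssim\ell^{d/2}\|\chi\|_{2s}\lesssim\ell^{d-2s}$. Together these prove (A.5).

For (A.6), we may take $u$ smooth. Put $v=\tilde\chi u$ and $f=\chi v=\chi u$. By (A.8), $|(u-v\,|\,\chi^2u)_{\mathcal G}|\lesssim\ell^{d-2s}\|u\|_\infty^2$. It remains to bound
$$I=\|\chi v\|_{\mathcal G}^2-(v\,|\,\chi^2v)_{\mathcal G}=\int\big(L(\chi v)-\chi Lv\big)f\,d\mathrm{vol}.$$

Both $v$ and $f$ are supported in one chart. There, $L$ multiplied by the volume density has a symbol $\sigma\in S^{2s}_{1,0}$, which we may take compactly supported in $x$. With $\hat\sigma$ its Fourier transform in $x$,
$$I=c\iiint\big[\hat\sigma(\zeta,\xi+\omega)-\hat\sigma(\zeta,\xi)\big]\,\hat\chi(\omega)\,\hat v(\xi)\,\overline{\hat f(\xi+\omega+\zeta)}\,d\xi\,d\omega\,d\zeta.$$
Set $\Lambda(\xi)=\ell^{-1}+|\xi|$, so that $\Lambda(\xi)+|\omega|\le(1+\ell|\omega|)\Lambda(\xi)$. Since $2s>1$, the mean value theorem bounds the bracket, for every $k$, by a multiple of
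$$\langle\zeta\rangle^{-k}|\omega|\,(\Lambda(\xi)+|\omega|)^{2s-1}\lesssim\langle\zeta\rangle^{s-k}(1+\ell|\omega|)^{3s}\,\ell^{-1}\Lambda(\xi)^{s-1}\Lambda(\xi+\omega+\zeta)^s.$$
By scaling, $\int(1+\ell|\omega|)^{3s}|\hat\chi(\omega)|\,d\omega\lesssim1$. Taking $k>s+d$ and applying the Cauchy–Schwarz inequality in $\xi$, we get
$$|I|\lesssim\|\ell^{-1}\Lambda^{s-1}\hat v\|_{L^2}\|\Lambda^s\hat f\|_{L^2}\lesssim\big(\epsilon\|v\|_{s,\ell}+C_\epsilon\ell^{-s}\|v\|_0\big)\|v\|_{s,\ell}.$$
The last step uses (A.1) and $\ell^{-1}\Lambda^{s-1}\le\epsilon\Lambda^s+C_\epsilon\ell^{-s}$. Young's inequality and $\|v\|_0^2\lesssim\ell^d\|u\|_\infty^2$ give (A.6), after renaming $\epsilon$.

Inequality (A.7) is a fractional Leibniz rule, proved by the usual paraproduct argument. A partition of unity $\sum\psi_k^2=1$ and the smoothness of the kernel of $L$ off the diagonal reduce it to $\mathbb R^d$. We use two facts on Triebel–Lizorkin spaces, for $t>0$.

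- An operator with symbol in $S^t_{1,0}$ maps $F^t_{1,2}$ boundedly into $F^0_{1,2}\hookrightarrow L^1$ [18, Section 6.2.2].
- If $\hat f_k$ is supported in $\{|\xi|\le C2^k\}$, then $\|\sum_{k\ge0}f_k\|_{F^t_{1,2}}\lesssim\|(\sum_k4^{kt}|f_k|^2)^{1/2}\|_{L^1}$ [15, Section 2.3.2].

Let $u_k$ be the smooth truncation of $u$ at frequency $2^k$, with $u_{-1}=0$. Take $t=2s$ and $f_k=|u_k|^2-|u_{k-1}|^2$, so that $\sum_kf_k=|u|^2$. Then $|f_k|\lesssim|u_k-u_{k-1}|\,u^*$, where $u^*$ is the Hardy–Littlewood maximal function. The Cauchy–Schwarz inequality and $\|u^*\|_{L^2}\lesssim\|u\|_0$ give (A.7). ∎

### A.3. Proofs of the results of Section 3.

For balanced $\nu$, (2.2) with $\eta=0$ gives $\|r_\nu\|_{\mathcal G}^2+\|g_\nu\|_{\mathcal G}^2=\|g_\mu\|_{\mathcal G}^2\lesssim1$. In particular,
$$M(\nu)\lesssim1,\qquad\nu(\mathcal X)=(g_\nu\,|\,1)_{\mathcal G}\lesssim1.\tag{A.9}$$

*Proof of Theorem 3.1(i).* Write $r=r_\nu$, $M=M(\nu)$ and $A=\|r\|_\infty$. Note that $h>0$: if $\ell_0=0$, then $\mu$ has no atoms, so $M\ge D(\nu)>0$. To bound $A$, we may assume $A>0$.

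Consider a scale $\ell\in(\ell_0,\ell_*]$ such that
$$M\le A^2\ell^{-2s}.\tag{A.10}$$
Put $Q=A^2\ell^{d-2s}$ and $U=\sup_z\|\chi_{z,\ell}\,r\|_{\mathcal G}$, which is finite by (A.1).

Fix $z$, and let $\chi$ and $\tilde\chi$ be as in Lemma A.3. Cover the support of $\tilde\chi$ by boundedly many balls $B(z_i,\ell)$. Applying (A.1) to the multiplier $\tilde\chi/\sum_i\chi_{z_i,\ell}$ gives $\|\tilde\chi r\|_{s,\ell}^2\lesssim U^2+Q$.

The function $\chi^2r$ vanishes on $S_\nu$, and $r\le M$ on the support of $\mu$. By (2.1), (H.2) and (A.10),
$$(r\,|\,\chi^2r)_{\mathcal G}+\int\chi^2|r|\,d\mu=2\int\chi^2\max\{r,0\}\,d\mu\lesssim M\ell^d\le Q.$$
Combining this with (A.6) for a small fixed $\epsilon$, we obtain
$$\|\chi r\|_{\mathcal G}^2+\int\chi^2|r|\,d\mu\le\tfrac12U^2+CQ.$$
The supremum over $z$ gives $U^2\lesssim Q$, and then
$$\int_{B(z,\ell)}|r|\,d\mu\lesssim Q\qquad\text{for all }z.\tag{A.11}$$

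Choose $z$ with $|r(z)|=A$. We have $\|\chi r\|_{s,\ell}\lesssim Q^{1/2}$, so (A.2) gives $|r(x)-r(z)|\lesssim(\rho(x,z)/\ell)^\alpha A$ on $B(z,\ell)$. Hence $|r|\ge A/2$ on $B(z,\gamma\ell)$, for a constant $\gamma\in(0,1)$. If $\gamma\ell>\ell_0$, then (H.2) and (A.11) give $A\ell^d\lesssim Q$. We have thus found a constant $C_1$ such that
$$\ell_0/\gamma<\ell\le\ell_*\ \text{ and (A.10)}\quad\Longrightarrow\quad\ell^{2s}\le C_1A.$$

Now define $\ell$ by $\ell^{2s}=2C_1A$. The conclusion fails, so one of the hypotheses fails.

- If $\ell\le\ell_0/\gamma$, then $A\lesssim\ell_0^{2s}$.
- If $\ell>\ell_*$, then $A\gtrsim1$, so $A\lesssim A^2\lesssim\|r\|_{\mathcal G}^2\le M$.
- If (A.10) fails, then $A<2C_1M$.

In every case $A\lesssim h^{2s}$.

Next, let $z$ be a point farthest from $S_\nu$ (any point if $S_\nu=\emptyset$). Put $\ell=\min\{\operatorname{cov}(S_\nu)/2,\ell_*\}\asymp\operatorname{cov}(S_\nu)$. The function $\chi_{z,\ell}$ vanishes on $S_\nu$. Either $\ell\le\ell_0\le h$, or (2.1) and (A.5) give
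$$\ell^d\lesssim\int\chi_{z,\ell}\,d\mu=(r\,|\,\chi_{z,\ell})_{\mathcal G}\lesssim\ell^{d-2s}h^{2s}.$$
Hence $\operatorname{cov}(S_\nu)\lesssim h$.

Finally, for $h\le\ell_*$, positivity of $\nu$ and (A.5) give
$$\nu(B(z,h))\le\int\chi_{z,h}\,d\mu-(r\,|\,\chi_{z,h})_{\mathcal G}\lesssim h^d.$$
For $h>\ell_*$ we use (A.9). ∎

*Proof of Theorem 3.1(ii).* The range of $I-P_\nu$ consists of the functions vanishing on $S_\nu$. By (i) and Lemma A.1(a,b), a unit vector $u$ in this range satisfies $\|\iota u\|^2\lesssim h^{2s}$ and $\|u\|_\infty^2\lesssim h^{2s-d}$. Therefore $\|E_\nu\|_{\rm op}\lesssim h^{2s}$, and
$$C^{[1]}(\nu)=\int\|(I-P_\nu)K(\cdot,x)\|_{\mathcal H}^2\,d\mu(x)\lesssim h^{2s-d}.$$
The remaining bounds follow from $C^{[2]}\le\|E_\nu\|_{\rm op}\operatorname{tr}E_\nu$, from $C^{[4]}\le\|\iota\|^2C^{[3]}$, and from $C^{[3]}\le R\le M$. ∎

*Proof of Theorem 3.1(iii).* Write $[u]=h^s\|u\|_{s,h}$. By (i) and Lemma A.1(a,c),
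$$\|u\|_{L^2(\mu+\nu)}\lesssim[u]\lesssim\|\iota u\|+h^s\|u\|_{\mathcal H}.\tag{A.12}$$
The min-max principle gives $\lambda_j(T_\nu)\lesssim\lambda_j+h^{2s}$, which settles the case $\lambda_j<h^{2s}$. From now on, let $\lambda=\lambda_j\ge h^{2s}$.

Let $\Pi$ be the spectral projection of $(1-\Delta)^{1/2}$ onto $[0,1/h]$, and define
$$J(u)=h^{2s}\|\Pi u\|_{2s}+h^s\|u-\Pi u\|_s,\qquad e(u)=\int|u|^2\,d(\mu-\nu).$$
Then $J$ is a norm, and $J(u)\le2\min\{h^{2s}\|u\|_{2s},h^s\|u\|_s\}$. By (2.1), (i) and (A.7),
$$|e(\Pi u)|\le\|r_\nu\|_\infty\|L(|\Pi u|^2)\|_{L^1}\lesssim J(u)[u].$$
By (A.12) and the Cauchy–Schwarz inequality,
$$|e(u)-e(\Pi u)|\lesssim[u-\Pi u]\,\big([u]+[\Pi u]\big)\lesssim J(u)[u].$$
Hence $|e(u)|\lesssim J(u)[u]$.

Let $\|u\|_{\mathcal H}=1$. Write $u=u_1+u_2$, where $u_1$ is the component of $u$ in the eigenspaces of $T_\mu$ with eigenvalue larger than $\lambda/2$. Then $u_1=\iota^*\phi=\mathsf K(\phi\mu)$ for some $\phi$ with $\|\phi\|_{L^2(\mu)}^2\le2/\lambda$.

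By (A.12), $|\int v\phi\,d\mu|\lesssim\lambda^{-1/2}[v]$ for all $v\in H^s$. By duality, $\phi_0=\Pi(\phi\mu)$ and $\phi_1=\phi\mu-\phi_0$ satisfy
$$\|\phi_0\|_0\lesssim\lambda^{-1/2},\qquad\|\phi_1\|_{-s}\lesssim h^s\lambda^{-1/2}.$$
The operator $\mathsf K$ maps $H^0$ into $H^{2s}$ and $H^{-s}$ into $H^s$, so $J(u_1)\lesssim h^{2s}\lambda^{-1/2}$. Also $J(u_2)\lesssim h^s\|u_2\|_{\mathcal H}$. With $q=\|\iota u\|^2$, we conclude that
$$|e(u)|\le C_2\big(h^{2s}\lambda^{-1/2}+h^s\|u_2\|_{\mathcal H}\big)\max\{q,\lambda\}^{1/2}.$$

If $u$ lies in the span of the first $j$ eigenvectors of $T_\mu$, then $u_2=0$ and $q\ge\lambda$. Hence
$$(T_\nu u\,|\,u)_{\mathcal H}=q-e(u)\ge q\,(1-C_2h^{2s}/\lambda).$$
This gives $\lambda_j(T_\nu)\ge\lambda-C_2h^{2s}$, an inequality that is trivial when its right-hand side is negative.

If $u$ is orthogonal to the first $j-1$ eigenvectors, then $q\le\lambda-\frac\lambda2\|u_2\|_{\mathcal H}^2$. Hence
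$$(T_\nu u\,|\,u)_{\mathcal H}\le\lambda-\tfrac\lambda2\|u_2\|_{\mathcal H}^2+C_2h^{2s}+C_2h^s\lambda^{1/2}\|u_2\|_{\mathcal H}\le\lambda+\big(C_2+\tfrac12C_2^2\big)h^{2s}.$$
The min-max principle completes the proof. ∎

*Proof of Lemma 3.2.* Take $\ell=c_1n^{-1/d}$, with $c_1\le\ell_*$ so small that $\mathcal X$ contains $2n$ disjoint balls $B(z_i,2\ell)$. If $c_*<c_1^d$, then $\ell>\ell_0$. For $u=\sum_it_i\chi_{z_i,\ell}$,
$$\|u\|_s^2\lesssim\ell^{d-2s}\sum_i|t_i|^2,\qquad\|\iota u\|^2\gtrsim\ell^d\sum_i|t_i|^2.$$
The first bound is clear at integer orders and follows in general by interpolation. Hence $\lambda_{2n}\gtrsim\ell^{2s}$.

At least $n$ of these balls contain no atom of $\eta$. Let $u$ be the sum of the cut-offs of $n$ such balls. Then $P_\eta u=0$, $0\le u\le1$ and $\|u\|_{\mathcal H}\lesssim\ell^{-s}$. Moreover $(T_\mu u\,|\,1)_{\mathcal H}=\int u\,d\mu\gtrsim1$, so
$$1\lesssim\|T_\mu u\|_{\mathcal H}^2=(\iota T_\mu u\,|\,\iota u)_{L^2(\mu)}\le\|\iota T_\mu u\|.$$
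It follows that $C^{[4]}(\eta)\ge\|\iota T_\mu u\|^2/\|u\|_{\mathcal H}^2\gtrsim n^{-2s/d}$. We conclude with $C^{[4]}\lesssim C^{[3]}\le R$. Decreasing $c_*$ ensures $R(\eta)\ge\ell_0^{2s}$. ∎

### A.4. Proofs of the results of Sections 4 and 5.

Throughout, $\beta=d/(2s)$.

*Proof of Lemma 4.3.* The measure $\eta^+$ is balanced, and the first-order conditions give $r_{\eta^+}\le0$ on $S_\eta\cup\{x\}$. Put $v=r_\eta-r_{\eta^+}=g_{\eta^+}-g_\eta$ and $V=\|v\|_\infty$. Since $(r_{\eta^+}\,|\,v)_{\mathcal G}=-\int r_{\eta^+}\,d\eta\ge0$,
$$D(\eta)-D(\eta^+)\ge\|v\|_{\mathcal G}^2.$$
We have $V\ge v(x)\ge M(\eta)\ge\ell_0^{2s}$ and $M(\eta^+)\le M(\eta)+V\le2V$. By Theorem 3.1(i) and (A.3), the set $S_{\eta^+}\setminus\{x\}$ has covering radius $\lesssim V^{1/(2s)}$. This set is contained in both supports, so $v$ vanishes on it. Lemma A.1(b) gives $V^2\lesssim V^{1-\beta}\|v\|_{\mathcal G}^2$. Hence $\|v\|_{\mathcal G}^2\gtrsim V^{1+\beta}\ge M(\eta)^{1+\beta}$. ∎

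*Proof of Lemma 4.4.* By Lemma A.2, the $G_{x_i}$ are linearly independent, so $\kappa=\kappa(\nu)>0$. Let $i$ attain the minimum. The component of $w_iG_{x_i}$ orthogonal to the other $G_{x_j}$ is $g_\xi$, where $\xi=\sum_jt_jw_j\delta_{x_j}$ and $t_i=1$. For every $j$,
$$\kappa=\|g_\xi\|_{\mathcal G}^2\ge t_j^2w_j^2p_j^2\ge t_j^2\kappa,$$
so $|t_j|\le1$. Thus $\nu^-=\nu-\xi$ is positive and has no mass at $x_i$. It is balanced because $r_{\nu^-}=r_\nu+g_\xi$ vanishes at $x_j$ for $j\ne i$. By (2.2), $D(\nu^-)=D(\nu)+\kappa$.

By (A.9), there are $m\ge n/2$ atoms of weight $\lesssim1/n$. Let $\mathbf G$ be the Gram matrix of the corresponding $G_{x_j}$. Choose $Z\subset\mathcal X$, possibly empty, with $|Z|\le m/2$ and $\operatorname{cov}(Z)\lesssim m^{-1/d}$.

By Lemma A.1(b), every $G_x$ has squared distance $\lesssim m^{1-2s/d}$ from $\operatorname{span}\{G_z:z\in Z\}$. The $\lceil m/2\rceil$ smallest eigenvalues of $\mathbf G$ therefore have sum $\lesssim m^{2-2s/d}$. By the inequality between arithmetic and harmonic means, $\operatorname{tr}\mathbf G^{-1}\gtrsim m^{2s/d}$. So one of these $m$ atoms satisfies
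$$p_j^2\le1/(\mathbf G^{-1})_{jj}\lesssim m^{1-2s/d}.$$
Together with $w_j\lesssim1/n$, this gives $\kappa\lesssim n^{-1-2s/d}$. ∎

*Proof of Theorem 4.1.* Put $h=n^{-1/d}$. If $\nu$ has $n$ atoms, let $\eta=\nu^-$ and $\kappa=\kappa(\nu)$. Otherwise let $\eta=\nu$ and $\kappa=0$. Set $m=M(\eta)$. By (2.2) and Lemma 3.2,
$$m\ge D(\eta)\ge D(\nu)\gtrsim h^{2s},\qquad m\ge\ell_0^{2s}.$$
The measure $\eta^+$ is a balanced neighbour of $\nu$. Lemma 4.3 and stability give
$$c\,m^{1+\beta}\le D(\eta)-D(\eta^+)\le\kappa+\frac\vartheta nD(\nu)\le\kappa+\vartheta h^dm.\tag{A.13}$$
By Lemma 4.4, $\kappa\lesssim h^{2s+d}\lesssim h^dm$. Hence $m^\beta\lesssim h^d$, that is, $m\lesssim h^{2s}$.

Theorem 3.1(i) now gives $\operatorname{cov}(S_\eta)\lesssim h$. The function $r_\eta-r_\nu$ vanishes on $S_\eta$ and has squared norm $\kappa$ in $\mathcal G$. By Lemma A.1(b),
$$\|r_\eta-r_\nu\|_\infty\lesssim h^{s-d/2}\kappa^{1/2}\lesssim h^{2s}.$$
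Thus $M(\nu)\asymp h^{2s}$, and Theorem 3.1 applies to $\nu$ at a scale comparable with $h$. In particular $\operatorname{cov}(S_\nu)\lesssim h$. The reverse bound holds for any $n$ points, by comparing volumes.

We prove (ii). For $j\le n$, Theorem 3.1(ii) and Lemma 3.2 give
$$\lambda_j(E_\nu)\lesssim h^{2s}\lesssim\lambda_{2n}\le\lambda_{n+j}.$$
Since $0\preceq E_\nu\preceq\iota\iota^*$, we also have $\lambda_{n+j}(E_\nu)\le\lambda_{n+j}$ for all $j$. Split $E_\nu$ into its first $n$ spectral components and the rest. The singular values of each part are dominated by a constant multiple of $(\lambda_{n+j})_{j\ge1}$. By Weyl's inequality, this sequence is dominated by the singular values of $\iota\iota^*-A$ whenever $\operatorname{rank}A\le n$. This proves (ii).

For $C^{[1]}$ and $C^{[2]}$, assertion (i) follows from (ii) and Theorem 3.1(ii), together with $\sum_{j>n}\lambda_j^k\ge n\lambda_{2n}^k$ for $k=1,2$. For $R$, $C^{[3]}$ and $C^{[4]}$, it follows from $R(\nu)\le M(\nu)$ and Lemma 3.2.

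Assertion (iii) follows from Theorem 3.1(iii) and $h^{2s}\lesssim\lambda_{2n}\le\lambda_{n+1}\le\|E_\nu\|_{\rm op}\lesssim h^{2s}$.

For (iv), recall that $m^\beta\gtrsim h^d$. If $\vartheta$ is below a suitable constant, (A.13) gives
$$\kappa\ge m\,(c\,m^\beta-\vartheta h^d)\gtrsim h^{2s+d}.$$
In particular $\kappa>0$, so $\nu$ has $n$ atoms, and $w_ip_i\gtrsim h^{s+d/2}$ for every $i$.

The number $p_i$ is the supremum of $|u(x_i)|$ over unit vectors $u\in\mathcal G$ vanishing on $S_\nu\setminus\{x_i\}$. By (A.3), Lemma A.1(b) and (A.2),
$$p_i\lesssim h^{s-d/2},\qquad p_i\lesssim h^{s-d/2}\big(\rho(x_i,x_j)/h\big)^\alpha\quad(j\ne i).$$
The first bound gives $w_i\gtrsim h^d$, and Theorem 3.1(i) gives $w_i\lesssim h^d$. The second bound then gives $\rho(x_i,x_j)\gtrsim h$. ∎

*Proof of Theorem 5.1.* All iterates are balanced and belong to $\mathcal M_n$. The preceding proof uses stability only for the neighbour $\eta^+=\Phi(\nu)$, so it applies to the output.

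By Lemmas 3.2, 4.3 and 4.4, each step satisfies
$$R(\nu)-R(\Phi(\nu))\ge c\,R(\nu)^{1+\beta}-Cn^{-1-2s/d}.$$
For a large enough constant $C_3$, the right-hand side is at least $\frac c2R(\nu)^{1+\beta}$ whenever $R(\nu)\ge C_3n^{-2s/d}$. By convexity of $t\mapsto t^{-\beta}$, such a step increases $R^{-\beta}$ by at least $\beta c/2$. Since $R^{-\beta}\lesssim n$ on $\mathcal M_n$, there are $O(n)$ such steps.

Afterwards, $R$ stays between two constant multiples of $n^{-2s/d}$, and each accepted step multiplies it by less than $1-\vartheta/n$. Hence at most $O(n/\vartheta)$ further steps occur. ∎
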